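# A Superpolynomial Lower Bound for Randomized Newton-Type Methods under Strong Regularity

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how many evaluations are needed to solve $f(x)=0$ if $f$ is a homeomorphism of $\mathbb R^n$ and both $f$ and $f^{-1}$ are Lipschitz with rank $L$. Methods may be randomized and use exact arithmetic. At each iterate they see the whole germ of $f$, hence all usual generalized derivatives. Let $L$ be large and $n\ge L$. We show that every such method needs, on some semismooth equation of this kind with a zero in the unit ball, more than $L^{c\log L/\log\log L}$ evaluations to reach a residual below $1/L$ with probability greater than $1/4$. Thus no complexity bound polynomial in $n$ and $L$ holds. The lower bound is quasi-polynomial, requires growing $L$, and concerns the phase before local convergence sets in. The proof nests homeomorphisms in such a way that their costs multiply much faster than their Lipschitz ranks.

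**Keywords** Generalized Newton method · strong regularity · Lipschitz homeomorphism · semismoothness · randomized method · oracle complexity

**Mathematics Subject Classification (2010)** 49J53 · 49J52 · 65H10 · 68Q17 · 90C60

## 1 Introduction

Newton-type methods for nonsmooth equations are usually analyzed under two hypotheses. One is a regularity condition such as Robinson's strong regularity [19]. The other is an approximation condition such as semismoothness [18] or the existence of a Newton map [17]. Klatte and Kummer [12] survey this theory and examine how far its hypotheses are necessary, using Lipschitzian homeomorphisms of $\mathbb R^n$ as a test class. Accordingly, we consider

$$f(x)=0,\quad\text{where } f:\mathbb R^n\to\mathbb R^n \text{ is bijective and } L^{-1}\|x-x'\|\le\|f(x)-f(x')\|\le L\|x-x'\|. \tag{1.1}$$

Here strong regularity holds globally and with a known rank. The solution is unique, the residual measures the error up to the factor $L$, and $\|f\|$ has no other local minimizer.

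Kummer's example [17], [12, Expl. 1] shows that Newton's method may nevertheless cycle. That example is one-dimensional, however, and bisection solves it. It leaves open whether (1.1) is difficult in itself, or whether damping, path search, smoothing or random sampling could solve it efficiently.

We prove that no method based on local information solves (1.1) with a number of evaluations polynomial in $n$ and $L$. This holds for randomized methods with exact information, and even if $f$ is semismooth.

The closest earlier results concern other problems. Approximate Brouwer fixed points require exponentially many evaluations, by Hirsch, Papadimitriou and Vavasis [10] for deterministic and by Babichenko [2] for randomized methods. The residual maps in these results are not injective. For nonsmooth minimization, lower bounds for randomized methods were given in [15,16]. They concern real-valued functions and impose no invertibility.

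Randomization is an essential point. Goldstein stationary points can be found efficiently by randomized methods [7], but not by deterministic ones [8,14]. Also, random walks mix rapidly on volume-preserving bi-Lipschitz images of convex sets under a curvature condition [1], which suggests sampling the level sets of $\|f\|$. We are not aware of an earlier superpolynomial lower bound for randomized methods on (1.1).

Several devices below are borrowed. Exchanging information by two shears goes back to Klee [13]. Using a register and restoring it afterwards comes from reversible and catalytic computation [3,6]. Protecting each secret by a whole subproblem resembles recursive Fourier sampling [4].

In section 2, we state the main result and collect the tools. As in [12], quoted results are called Theorems, while those proved here are Propositions or Corollaries.

Section 3 provides a rounding map whose exceptional points are hard to find, and a way of storing a vector in a block of variables.

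In section 4, we construct the basic homeomorphism. It carries $G$ secret shifts, and passes on perturbations with a factor that is only polylogarithmic in $G$.

Section 5 nests $K$ such maps and shows that $G^K$ evaluations are necessary. Section 6 discusses consequences and limits.

## 2 Pre-Requisites

### 2.1 Local methods and the main statement

Let $\|\cdot\|$ be the Euclidean norm. By $\mathcal F(n,L)$ we denote the class of all $f$ as in (1.1) with $\|f(x)-x\|\le1$ for all $x$. Their zeros lie in the unit ball.

**Definition 1** *(local method)* A local method generates points $x_1,x_2,\dots$, where $x_{k+1}$ is a measurable function of a random seed and of the germs of $f$ at $x_1,\dots,x_k$.

Every point at which $f$ is inspected counts as an iterate, and all other computations are free. The germ determines the value, the directional, contingent and Thibault derivatives, the B-subdifferential and Clarke's Jacobian.

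**Proposition 1** *(main result) There are constants $c>0$ and $L_0$ with the following property. If $n\ge L\ge L_0$, then for every local method in $\mathbb R^n$ there is a semismooth $f\in\mathcal F(n,L)$ such that, with probability at least $3/4$,*

$$\|f(x_k)\|\ge 1/L\qquad\text{for all } k\le L^{c\log L/\log\log L}.$$

### 2.2 Notation and known tools

Until the last step of the proof, $|\cdot|$ is the maximum norm, and all distances and Lipschitz ranks refer to it. Put $[u]=\min\{1,\max\{0,u\}\}$. For a large integer $G$, let

$$K=\lfloor\log G/\log\log G\rfloor,\qquad D=\lceil(\log G)^2\rceil,\qquad s=D^2,\qquad \lambda=G^3 .$$

The dimension $m$ always satisfies $s^3\le m\le Ks^3$. We call a quantity *mild* if it is at most $(\log G)^C$, and *polynomial* if it is at most $G^C$. Here $C$ denotes absolute constants. The $K$-th power of a mild quantity is polynomial.

For a period $\ell>0$, the *skeleton* $\Sigma_\ell$ consists of the points with at most $s$ coordinates outside $\ell\mathbb Z$. The function $A_\ell(y)=\operatorname{dist}(y,\Sigma_\ell)$ is the $(s+1)$-th largest of the numbers $\operatorname{dist}(y_i,\ell\mathbb Z)$.

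**Theorem 1** [2] *There are constants $\Lambda_0\ge1$, $\varepsilon_0\in(0,1)$ and $c_0>0$ such that the following holds for large $D$. For every randomized algorithm which evaluates its input function at no more than $2^{c_0D}$ points, there is a function $g:[0,1]^D\to[0,1]^D$ of rank $\Lambda_0$ for which, with probability at least $9/10$, none of these points satisfies $|g(z)-z|\le\varepsilon_0$.*

We call such a point $z$ a *near-fixed point*. Its property can be checked by one evaluation, so the value $9/10$ is immaterial.

**Theorem 2** [5] *A locally Lipschitz map whose restrictions to bounded boxes are globally subanalytic is semismooth.*

We shall also use two elementary facts.

**(P)** A continuous map on a convex set has rank $\Lambda$ if it has rank $\Lambda$ on each of finitely many closed sets covering its domain.

**(S)** Shift the cubical grid of mesh $\eta$ in $\mathbb R^d$ along the diagonal by the multiples of $\eta/(d+1)$. In at least one of these $d+1$ *shifted grids*, a given point has distance at least $\eta/(2d+2)$ from the boundary of its cube. Indeed, each coordinate excludes at most one grid.

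## 3 Rounding and Storage

### 3.1 Thresholds which are hard to meet

The next statement makes it hard to satisfy even a small part of a system of equations. For related forms of hardness, see [9,20]. Put $\alpha=m^{-3}$.

**Proposition 2** *To each $g$ as in Theorem 1 one can assign a map $\tau:\mathbb R^m\to[\frac14,\frac34]^m$ of mild rank whose germ at any $y$ is computable from mildly many values of $g$. Unless one of these values is taken at a near-fixed point, fewer than $s$ indices satisfy $\operatorname{dist}(y_i-\tau_i(y),\mathbb Z)\le\alpha/4$.*

*Proof* Put $r_j=(\varepsilon_0/6)^j$, $J=\lfloor\log_2m\rfloor+1$ and $\eta=r_J\ge m^{-C}$. For a set in $\mathbb R^D$, let $\operatorname{pack}$ be the largest number of its points with mutual distances greater than $2\eta$.

*Step 1: A family of thresholds with few bad members.* Let $Q$ run through the open cubes of the shifted grids of mesh $\eta$ in $\mathbb R^D$. With numbers $t_{Q,i}\in[0,1]$, define

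$$T_i(z)=\frac14+\frac1{\eta(D+1)}\sum_Q\operatorname{dist}(z,\mathbb R^D\setminus Q)\,t_{Q,i}\qquad(i\le m).$$

Then $T$ has rank $1/\eta$ and values in $[\frac14,\frac34]^m$. Let $\operatorname{Bad}(y,a)$ be the set of all $z\in[0,2]^D$ with $\operatorname{dist}(y_i-T_i(z),\mathbb Z)\le a$ for at least $s$ indices. We claim that the $t_{Q,i}$ can be chosen such that

$$\operatorname{pack}\operatorname{Bad}(y,\alpha)<m\qquad\text{for all } y. \tag{3.1}$$

Choose them independently and uniformly. By (S), the density of $T_i(z)$ is at most $2(D+1)^2$. So, for fixed $y$ and $z$, the event $z\in\operatorname{Bad}(y,3\alpha)$ has probability at most

$$\binom ms\big(12(D+1)^2\alpha\big)^s\le m^{-s}.$$

These events are independent for points $z$ with mutual distances at least $\eta$.

If (3.1) fails, round $y$ modulo 1 to mesh $\alpha$, and round $m$ separated bad points to mesh $\eta\alpha$. Then $m$ independent events of the above kind occur. There are at most $m^{CDm}$ rounded configurations, and $m^{CDm-sm}<1$. This proves the claim.

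*Step 2: Avoiding the bad members.* Put $\alpha_j=\alpha(1-\frac j{2J})$, and write $H_j(y,z)$ for the statement

$$\operatorname{pack}\{z'\in\operatorname{Bad}(y,\alpha_j)\mid |z'-z|\le2r_j\}\le m/2^j .$$

For fixed $j<J$, call $(y,z,v)$ with $v\in[0,1]^D$ *critical* if $H_j(y,z)$ holds and $H_{j+1}(y,z+r_jv)$ fails. Any two critical triples satisfy

$$|v-v'|\le\partial+\varepsilon_0,\qquad\text{where }\ \partial=\max\{2J|y-y'|/\alpha,\ 2|z-z'|/r_j\}. \tag{3.2}$$

This is trivial if $\partial\ge1$. Otherwise, the two sets which violate $H_{j+1}$ both lie in the set occurring in $H_j(y,z)$. Each has $\operatorname{pack}>m/2^{j+1}$, so their distance is at most $2\eta$. Hence

$$|z+r_jv-z'-r_jv'|\le4r_{j+1}+2\eta\le\varepsilon_0r_j,$$

which gives (3.2).

Define $\mu_j(y,z)\in[0,1]^D$ coordinatewise as the minimum of $1$ and $\inf(v'_i+\partial)$, with the infimum over all critical $(y',z',v')$. This map is independent of $g$ and has rank 1 with respect to $\partial$. By (3.2), $|\mu_j(y,z)-v|\le\varepsilon_0$ for every critical triple. Now put

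$$z_0=0,\qquad z_{j+1}=z_j+r_j\,g(\mu_j(y,z_j)).$$

By (3.1), $H_0(y,z_0)$ holds. If $H_j(y,z_j)$ holds and $H_{j+1}(y,z_{j+1})$ fails, then $\mu_j(y,z_j)$ is a near-fixed point. So, unless such a point is met, $H_J(y,z_J)$ holds. Since $m/2^J<1$ and $z_J\in[0,2]^D$, this yields $z_J\notin\operatorname{Bad}(y,\alpha/2)$.

The ranks $l_j$ of the maps $y\mapsto z_j$ satisfy $l_{j+1}\le(1+2\Lambda_0)l_j+2\Lambda_0J/\alpha$. Thus $\tau^0(y)=T(z_J(y))$ has a rank $l\le m^C$.

*Step 3: Germs.* Take the shifted grids of mesh $\eta_1=\alpha/(8+8l)$ in $\mathbb R^m$. Let $\tau(y)$ be the convex combination of the values of $\tau^0$ at the centers of the cubes $Q$, with weights proportional to

$$\big(\operatorname{dist}(y,\mathbb R^m\setminus Q)-\eta_1/(4m+4)\big)_+ .$$

By (S), $\tau$ is well defined and has mild rank. Its germ at $y$ involves at most $m+1$ centers. Passing from one of them to $y$ changes the vector $y-\tau^0(y)$ to $y-\tau(y)$ with an error of at most $\alpha/8$. So Step 2 gives the assertion. ∎

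### 3.2 Displacements toward the skeleton

Write $A=A_\lambda$ on $\mathbb R^m$.

**Proposition 3** *There are maps $\beta:\mathbb R^m\to[0,2]$ and $\delta_t:\mathbb R^m\to\mathbb R^m$, for $0<t\le\lambda/16$, of mild rank and with $|\delta_t|\le\lambda$, such that:*

(i) *If $A(X)\le t$, then $\delta_t(X)=0$. If $A(X)>t$, then $A(X+\theta\delta_t(X))\ge t$ for all $\theta\in[0,1]$.*

(ii) *If $\beta(X)<2$, then $A(X+\delta_t(X))\le t$.*

(iii) *Their germs at $X$ are computable from mildly many values of $g$. Unless a near-fixed point is met, $\beta=0$ near $X$.*

*Proof* Let $\tau_i=\tau_i(X/\lambda)$, and let $e$ be the $s$-th smallest of the numbers $\operatorname{dist}(X_i/\lambda-\tau_i,\mathbb Z)$. Put $\beta(X)=2[2-8e/\alpha]$.

Write $X_i=\lambda(k+u)$ with $k\in\mathbb Z$ and $0\le u<1$. Define $\rho_i=X_i$ if $\operatorname{dist}(X_i,\lambda\mathbb Z)\le t$, and otherwise

$$\rho_i=\lambda k+t+(\lambda-2t)\,[\tfrac12+4(u-\tau_i)/\alpha].$$

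Let $\delta_t(X)_i$ be the number $\rho_i-X_i$, truncated to absolute value at most $8(A(X)-t)_+$. These maps are continuous and have mild rank.

A coordinate in $[\lambda k+t,\lambda(k+1)-t]$ stays in this interval. This yields (i).

For (ii), let first $t<A(X)\le\lambda/5$. Each coordinate within $A(X)$ of $\lambda\mathbb Z$ then moves by at most $A(X)-t$, so it is not affected by the truncation and ends within $t$ of $\lambda\mathbb Z$. If $A(X)>\lambda/5$, the truncation is inactive. Since $\beta(X)<2$ means $e>\alpha/8$, all but $s$ coordinates again end within $t$ of $\lambda\mathbb Z$.

Statement (iii) follows from Prop. 2. ∎

### 3.3 Storing a vector in a block

A *block* is a vector $Y\in\mathbb R^M$, $M=m+s^3$, together with a period $\ell$. Near the skeleton, a block can store a vector of $\mathbb R^m$, called its *content*.

**Proposition 4** *There are a linear map $E:\mathbb R^m\to\mathbb R^M$, a function $\nu\ge0$ on $\mathbb R^M$ and a map $c:\{\nu<\ell/100\}\to(\mathbb R/\ell\mathbb Z)^m$, all of mild local rank, such that*

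$$\nu(Y+Eu)=\nu(Y),\qquad c(Y+Eu)=c(Y)+u .$$

*The size $\langle Y\rangle=\min\{\ell/100,\max\{\nu(Y),|c(Y)|\}\}$, understood as $\ell/100$ where $c$ is undefined, has mild rank and satisfies $\langle Y\rangle\le4m\,A_\ell(Y)$.*

*Proof* We use a superimposed code [11], namely a 0-1 matrix $H$ with $s^3$ rows and $m$ columns and the following property. Given a column $i$ and a list of at most $2s$ other positions among $1,\dots,M$, some row $k$ has a one in column $i$ and zeros in the listed columns, and $m+k$ is not listed.

Such a matrix exists. If the entries equal one independently with probability $1/(2s)$, each unlisted row is suitable with probability at least $1/(8s)$. So the probability of failure is at most $(M+1)^{2s+1}\exp(-(s^3-2s)/(8s))<1$.

Write $Y=(Y^0,Y^1)$ with $Y^0\in\mathbb R^m$. Put $Eu=(u,Hu)$ and $S(Y)=Y^1-HY^0$ modulo $\ell$. Two points of $\Sigma_\ell$ differ modulo $\ell$ in at most $2s$ positions. Hence each coordinate of the difference of their parts $Y^0$ occurs, up to sign, in the difference of their values $S(Y)$. Thus $Y^0=\sigma(S(Y))$ modulo $\ell$ on $\Sigma_\ell$, with a map $\sigma$ of rank 1.

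Extend the real and imaginary parts of $\exp(2\pi\mathrm i\,\sigma_j/\ell)$ by McShane's formula and take arguments. This extends $\sigma$, with local rank 2, to the $\ell/100$-neighborhood of $S(\Sigma_\ell)$. Now put

$$\nu(Y)=\operatorname{dist}(S(Y),S(\Sigma_\ell)),\qquad c(Y)=Y^0-\sigma(S(Y)).$$

The assertions follow because $S(Eu)=0$, $S$ has rank $m+1$, and $\nu$ and $c$ vanish on $\Sigma_\ell$. ∎

If $\langle Y\rangle<\ell/100$, we regard $c(Y)$ as a real vector with $|c(Y)|\le\langle Y\rangle$. To *change the content* means to add the appropriate vector $Eu$.

## 4 The Basic Homeomorphism

The variables are a point $x\in\mathbb R^m$, blocks $v_1,\dots,v_G$ of period $1000\lambda$, and a block $w$ of period $1000$. There is also a *switch* $\omega\in[0,G+1]$, which turns the map off at $\omega=0$.

The map moves $x$ toward the skeleton. To remain invertible, it stores the displacement in a block $v_j$ of small size. Each block is shifted by a secret vector, and storing something in it would reveal that shift. This is prevented, whenever $w$ has small size, by letting $w$ take the place of $v_j$.

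### 4.1 A chain of $G$ stages

Put $t_j=jG$. Let $\varrho(\omega)=t_j$ on $[j,j+\frac12]$ for $j=0,\dots,G$, let $\varrho(G+1)=t_{G+1}$, and interpolate linearly. The *level* of a point is

$$a(X)=\min\{A(X),\varrho(\omega)\}.$$

A block $v$ is read by the map

$$R(v)_i=[5-\langle v\rangle/\lambda]\;\operatorname{sgn}c_i(v)\,(|c_i(v)|-4)_+ ,$$

taken as zero if $\langle v\rangle\ge5\lambda$. It has mild rank, and

$$R(v)=0,\qquad |R(v+Eu)-u|\le8\qquad\text{if }\langle v\rangle\le4,\ |u|\le\lambda. \tag{4.1}$$

Starting with $X_0=x$, define for $j=1,\dots,G$

$$y_j=v_j+E\,\gamma_j\,\delta_{t_j}(X_{j-1}),\qquad X_j=X_{j-1}+[2\omega]\,R(y_j). \tag{4.2}$$

The factor is $\gamma_j=[2(\omega-j)]\,p_jq_j$, where

$$\begin{aligned}p_j&=[G(3-d_j)+j], & d_j&=\max_{i>j}\langle v_i\rangle,\\ q_j&=[G(2-b_j)-j+1], & b_j&=\max_{i\le j-2}\beta(X_i).\end{aligned}$$

Empty maxima are zero. We have $p_j=1$ if $d_j\le3$, and $q_j=1$ if $b_j\le1$. We say that stage $j$ *writes* if $y_j\ne v_j$. The factors $p_j$ and $q_j$ ensure that at most two stages write.

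**Proposition 5**

(i) *Suppose that $\langle v_i\rangle\le4$ for all $i\ge j$, that $p_j=q_j=1$, and that $\beta(X_{j-1})<2$. Then no stage after $j$ writes, $X_G=X_j$, and one of the following holds:*

- *stage $j$ does not write, $X_j=X_{j-1}$ and $a(X_j)\le t_j$;*
- *stage $j$ writes, $a(X_{j-1})\ge t_j$ and $|a(X_j)-t_j|\le8$.*

(ii) *The map $B:(x,v)\mapsto(X_G,y)$ is a homeomorphism for each $\omega$. All $X_j$, $B$ and $B^{-1}$ have polynomial rank in all variables, including $\omega$. For fixed $(x,v)$ and $\omega\ge\frac12$, the point $X_G$ has mild rank as a function of $\lambda\omega$.*

*Proof* (i) If stage $j$ does not write, then $X_j=X_{j-1}$ by (4.1). Moreover, either $\omega\le j$, so that $\varrho\le t_j$, or the displacement vanishes, so that $A(X_{j-1})\le t_j$ by Prop. 3(ii).

If it writes, then $\omega>j$ and $A(X_{j-1})>t_j$. For $\omega\ge j+\frac12$, Prop. 3 and (4.1) give $|A(X_j)-t_j|\le8$. For $\omega<j+\frac12$, they give $A(X_j)\ge t_j-8$, while $\varrho=t_j$.

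A later stage can write only if $\omega>j+1$. In that case $A(X_j)\le t_j+8$, so its displacement vanishes. By (4.1), the later stages leave $X_j$ unchanged.

(ii) Given $(X_G,y)$, the second formula in (4.2) determines all $X_j$, and hence all $q_j$. The first one then determines $v_G,v_{G-1},\dots,v_1$ in this order. So $B$ is a homeomorphism.

The closed sets

$$Z_j=\{v\mid d_i\ge3+i/G\ \text{ for } i<j,\quad d_j\le3+j/G\}$$

cover the space of blocks. On $Z_j$ we have $p_i=0$ for $i<j$, while $p_i=1$ and $\langle v_i\rangle\le4$ for $i>j$. If $q_{j+1}<1$ or $\beta(X_j)=2$, then $q_i=0$ for all $i>j+1$. Otherwise, (i) applies to stage $j+1$. Hence only the stages $j$ and $j+1$ can write on $Z_j$, and the later ones do not move $X$.

The formulas for $B$ on $Z_j$, and for $B^{-1}$ on its image, therefore contain at most two writing steps. They have polynomial rank, and (P) applies.

Finally, let $v\in Z_j$ and $\omega\ge\frac12$. Then $X_0,\dots,X_{j-1}$, $q_j$ and $q_{j+1}$ do not depend on $\omega$. Since $|\delta_t|\le\lambda$, the two remaining steps have mild rank in $\lambda\omega$. ∎

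### 4.2 Exchanges and secret shifts

Let $\kappa:\mathbb R\to\mathbb R$ be continuous, equal to the identity on $[-5,5]$, and of slope $1/\lambda$ elsewhere. For blocks $v$ and $w$, consider the planar vectors $(\kappa(c_i(v)),c_i(w))$, $i\le m$. Let $r$ be the largest of their Euclidean lengths.

For $|\theta|\le1$ and $h\in\{2,7\}$, the *exchange* $\operatorname{Ex}(\theta,h)$ changes the contents of $v$ and $w$ by rotating all these vectors through the angle

$$\frac\pi2\,\theta\,[2-\nu(v)]\,[2-\nu(w)]\,[h+1-r].$$

It is the identity where the contents are undefined or not small. The angle vanishes unless $\langle v\rangle<4\lambda$ and $\langle w\rangle<8$, so this is consistent.

The exchange preserves $\nu(v)$, $\nu(w)$ and $r$. Hence its inverse is $\operatorname{Ex}(-\theta,h)$. It has polynomial rank in $(\theta,v,w)$, and its $w$-component has mild rank in $\theta$. On the set $r\le3$, where $\kappa$ is the identity, its rank is mild in all variables.

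*The input exchange.* Compute the $X_i$ by (4.2). Let $C_j$ be the closed set of all $(\omega,x,v,w)$ with

$$\nu(v_j),\nu(w)\le2,\qquad r(v_j,w)\le3,\qquad d_j\le3,\qquad b_{j+1}\le1,\qquad a(X_{j-1})\ge t_j-20 .$$

Prop. 5(i) applies on $C_j$ and gives

$$t_j-20\le a(X_G)\le t_j+8. \tag{4.3}$$

So the sets $C_j$ are disjoint. On $C_j$, the map $\operatorname{In}$ applies $\operatorname{Ex}(\theta,2)$ to $(v_j,w)$, with

$$\theta=[3-d_j]\,[1-b_{j+1}]\,[2+(a(X_{j-1})-t_j)/10]. \tag{4.4}$$

Elsewhere, $\operatorname{In}$ is the identity. The angle vanishes on the boundary of $C_j$.

Changing $v_j$ within $\{\langle v_j\rangle\le3\}$ does not affect any $p_i$, hence not $X_0,\dots,X_{j-1}$. Therefore $\operatorname{In}$ preserves $C_j$ and $\theta$, and it is inverted by changing the sign of $\theta$.

*The output exchange.* The map $\operatorname{Out}$ acts on $(X,y,w)$. It applies $\operatorname{Ex}(-\theta,7)$ to $(y_j,w)$, with

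$$\theta=[2-|a(X)-t_j|/10]. \tag{4.5}$$

This number is nonzero for at most one $j\in\{1,\dots,G\}$. Since $X$ is unchanged, $\operatorname{Out}$ is again inverted by changing the sign.

*The shifts.* Put $\ell=1000\lambda$. Let $\varphi:\mathbb R\to\mathbb R$ be increasing, with $\varphi(u+\ell)=\varphi(u)+\ell$. We require that it maps the interval $|u|\le\frac\ell2-\frac\ell{200M}$ linearly onto $|u|\le\frac1{8m}$, and is linear on the remaining gaps.

Given shifts $\zeta_1,\dots,\zeta_G\in[0,\ell)^M$, the actual variables $u_j\in\mathbb R^M$ define the blocks coordinatewise by $v_j=\varphi(u_j+\zeta_j)$. Call this change of variables $\operatorname{Sh}$. If at most $s$ coordinates of $u_j+\zeta_j$ fall into the gaps, then $\langle v_j\rangle\le\frac12$ by Prop. 4. So, for fixed $u_j$ and uniformly distributed $\zeta_j$,

$$\operatorname{Prob}\big(\langle v_j\rangle>\tfrac12\big)\le\binom Ms(100M)^{-s}\le100^{-s}. \tag{4.6}$$

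The basic homeomorphism is

$$\Phi_\omega=\operatorname{Sh}^{-1}\circ\operatorname{Out}\circ B\circ\operatorname{In}\circ\operatorname{Sh}:\ (x,u,w)\mapsto(X,u',w').$$

For $\omega=0$ it is the identity, whatever the shifts are. Its displacement is polynomially bounded.

*The next switch.* Let $\psi(a)$ equal $G+1$ within distance 30 of $\{t_1,\dots,t_G\}$, equal zero at distance at least $G/4$, and be linear in between. Put $\omega^+=\psi(a(X))$, and let $j^+$ be the index of the point among $t_1,\dots,t_G$ nearest to $a(X)$, the smaller one in case of a tie.

We regard $(\omega^+,j^+)$ as a point of a *star*, that is, of rays indexed by $j^+$ and glued at $\omega^+=0$. It has rank at most 5 as a function of $a(X)$.

By (4.3), the same pair results if $\operatorname{In}$ is omitted and $a(X_G)$ is computed directly from (4.2). In particular, **the next switch does not depend on $w$**.

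### 4.3 Lipschitz estimates

**Proposition 6** *The maps $\Phi_\omega$, $\Phi_\omega^{-1}$ and the next switch have polynomial rank in all variables, including $\omega$. If the remaining variables are fixed, the following ranks are mild:*

(i) *that of $X$ as a function of the input $w$;*

(ii) *that of the next switch as a function of $\lambda\omega$, for fixed inputs;*

(iii) *those of $w$ and of the next switch as functions of $(X,\lambda\omega)$, for fixed outputs $u',w'$.*

*Proof* The polynomial bounds follow from Prop. 5(ii), the definitions and (P).

(i) Outside the sets $C_j$, the point $X$ does not depend on $w$. On $C_j$, we have $X=X_j$ by Prop. 5(i). This depends on $w$ only through $\operatorname{Ex}(\theta,2)$ and one application of $R$. Both have mild rank, and (P) applies.

(ii) For $\omega\le\frac12$ we have $\varrho=0$ and $\omega^+=0$. For $\omega\ge\frac12$, use Prop. 5(ii) and note that $\varrho$ has rank $2G/\lambda$ in $\lambda\omega$.

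(iii) For the next switch, this is clear from its definition. Let $(y,\tilde w)$ be the blocks before $\operatorname{Out}$. They result from the fixed outputs by $\operatorname{Out}^{-1}$, which depends on $(X,\omega)$ only through (4.5). Hence $\tilde w$ has mild rank in $(X,\lambda\omega)$. On the closure of the set where the preimage lies in no $C_j$, we have $w=\tilde w$.

Now consider the closed set where the preimage lies in $C_j$. By (4.3), only $y_j$ and $\tilde w$ are affected by $\operatorname{Out}$. We split the set into two closed parts.

- If $a(X)\ge t_j-10$, the number (4.5) equals 1. So $y_j$ and $\tilde w$ are constant.
- If $a(X)\le t_j-10$, stage $j$ does not write. So $r(y_j,\tilde w)\le3$, and $y_j$ has mild rank.

On each part, all points $X_i=X-\sum_{k>i}R(y_k)$ thus have mild rank, since only one summand varies. The same follows for the block before stage $j$, which is

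$$y_j-E\,[2(\omega-j)]\,\delta_{t_j}(X_{j-1}).$$

It also follows for the number (4.4), because $d_j$ is determined by the fixed later blocks. Inverting $\operatorname{Ex}(\theta,2)$ shows that $w$ has mild rank on each part. Now (P) completes the proof. ∎

### 4.4 What an evaluation reveals

In the next statement, the points $X_i$ are computed from (4.2) without $\operatorname{In}$. Independence of a block refers to its variation within $\{\langle v\rangle\le1\}$. The points $X_0,\dots,X_{j-1}$ are independent, in this sense, of $v_j,\dots,v_G$.

**Proposition 7** *Suppose that $\langle v_i\rangle\le1$ for all $i\ge j$, and that $\beta(X_i)=0$ for all $i<j$. Then:*

(i) *$a(X)\le t_j+8$. The variables $u_i$ with $i>j$ are returned unchanged, and all other outputs are independent of their blocks.*

(ii) *The next switch is independent of $v_j,\dots,v_G$. It equals $(G+1,j)$ if $a(X_{j-1})\ge t_j-30$.*

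(iii) *If $a(X_{j-1})<t_j-20$ or $\langle w\rangle\le1$, then $u_j$ is also returned unchanged, and all other outputs are independent of $v_j$.*

*Proof* Blocks of size at most 1 do not affect the factors $p_i$ and $[3-d_i]$. Prop. 5(i) applies to stage $j$, and this gives (ii).

If the input lies in $C_i$ with $i<j$, then Prop. 5(i) and (4.3) show that no stage or exchange after $i$ acts. All assertions follow.

Otherwise, $\operatorname{In}$ acts at most on $(v_j,w)$, and Prop. 5(i) still applies to stage $j$ afterwards. This proves (i). If $a(X_{j-1})<t_j-20$, neither stage $j$ nor its exchanges act, so (iii) holds.

It remains to consider $a(X_{j-1})\ge t_j-20$ and $\langle w\rangle\le1$. Then $\operatorname{In}$ rotates through the angle $\frac\pi2[2+(a(X_{j-1})-t_j)/10]$.

If stage $j$ does not write, then $X=X_{j-1}$ and $a(X)\le t_j$. So $\operatorname{Out}$ undoes this rotation exactly.

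If stage $j$ writes a vector $e$, the angle is $\pi/2$. With $c=c(v_j)$ and $c'=c(w)$, the two contents change as follows:

$$(c,c')\ \longmapsto\ (-c',c)\ \longmapsto\ (e-c',c)\ \longmapsto\ (c,-\kappa(e-c')).$$

The last exchange has the full angle $-\pi/2$, since $|a(X)-t_j|\le8$ and $r<7$. Thus $v_j$ is restored. The output $w'$ is independent of $v_j$. So is $X$, because $R$ is applied to a block of size at most $\lambda+1$ with content $e-c'$. ∎

## 5 Nesting and Proof of the Lower Bound

### 5.1 The nested homeomorphism

For $k=1,\dots,K$, take the construction of section 4 in dimension $m_k=ks^3$, always with the same function $g$. Rescale all its variables by the unit

$$\epsilon_k=(1000/\lambda)^{k-1}.$$

This does not change any rank. The block $w$ of layer $k$ then has the same dimension and period as the point $X$ of layer $k+1$.

For each word $I$ over $\{1,\dots,G\}$ of length $k-1<K$, fix shifts $\zeta_{I,1},\dots,\zeta_{I,G}$ for layer $k$. We call $I$ a *node*, and a *leaf* if $k=K$.

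The input consists of $(x^k,u^k)$ for $k\le K$ and a last block $x^{K+1}$. Its dimension is at most $G^2$. The map $F$ is computed in two passes.

*Downward pass.* Start with the empty word $I_1$ and $\omega_1=G+1$. Layer $k$ uses the switch $\omega_k$ and the shifts of $I_k$. From $(x^k,u^k)$ it determines the next switch $(\omega_{k+1},j_k)$. Put $I_{k+1}=I_kj_k$. We call $I_1,\dots,I_K$ the *path* of the input.

*Upward pass.* Put $w^{K+1}=x^{K+1}$. For $k=K,\dots,1$, let

$$(w^k,\hat u^k,\hat w^{k+1})=\Phi_{\omega_k}(x^k,u^k,w^{k+1}).$$

The value of $F$ consists of $w^1$ and all $\hat u^k,\hat w^{k+1}$, listed in the order of the corresponding inputs.

**Proposition 8** *For all $g$ and all shifts, $F$ is a semismooth homeomorphism. The ranks of $F$ and $F^{-1}$, and $\sup|F-\operatorname{id}|$, are polynomial.*

*Proof* Given the outputs, invert layer 1. This yields $x^1,u^1,w^2$ and the next switch. Continuing downward shows that $F$ is bijective.

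Regard $\pi_k=(\lambda\epsilon_k\omega_k,I_k)$ as a point of a star with rays indexed by the words. At $\omega_k=0$, layer $k$ is the identity and $\omega_{k+1}=0$. So the estimates of Prop. 6 remain valid between different rays, by passing through the center. Note also that $\lambda\epsilon_{k+1}=1000\,\epsilon_k$.

Write $\Delta$ for the distance between corresponding quantities at two points. With a mild $\Lambda$ and a polynomial $P$, Prop. 6 gives

$$\begin{aligned}\Delta\pi_{k+1}&\le\Lambda\,\Delta\pi_k+P\,\Delta(\text{input}),\\ \Delta w^k&\le\Lambda\,\Delta w^{k+1}+P\,(\Delta\pi_k+\Delta(\text{input})),\\ \Delta w^{k+1}+\Delta\pi_{k+1}&\le\Lambda\,(\Delta w^k+\Delta\pi_k)+P\,\Delta(\text{output}).\end{aligned}$$

Since $\Delta\pi_1=0$ and $\Lambda^K$ is polynomial, the first two inequalities bound all $\Delta\pi_k$ and $\Delta w^k$ polynomially in terms of the input. The third does so in terms of the output. One more application of Prop. 6 bounds the ranks of $F$ and $F^{-1}$. The bound on the displacement is inherited from the layers.

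On a bounded box, $\tau$ is semialgebraic by Step 3 of Prop. 2. All other ingredients are obtained by finitely many arithmetic operations, case distinctions, restricted trigonometric functions and infima over compact subanalytic sets. So Theorem 2 applies. ∎

### 5.2 The number of evaluations

**Proposition 9** *For every local method there are a function $g$ and shifts such that, with probability at least $3/4$, the first $G^K$ iterates for $F$ all satisfy $A(w^1)\le G^2+8$.*

*Proof* Choose all shifts independently and uniformly.

*Step 1: Choice of $g$.* The run of the method can be simulated by a randomized algorithm with access to $g$. At each iterate, it computes the germs of Prop. 3 at all points $X_i$ occurring in the two passes. This takes at most $G^{K+2}\le2^{c_0D}$ values of $g$ in total. By Theorem 1, we can fix $g$ such that, with probability at least $9/10$, the function $\beta$ vanishes near all these points.

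*Step 2: Disclosure of shifts.* Each node has a counter $e(I)\in\{0,\dots,G\}$, initially zero. The shifts $\zeta_{I,j}$ with $j\le e(I)$ are *disclosed*, and $I$ is *complete* if $e(I)=G$.

At each iterate, the counter of the leaf on its path increases by one, unless that leaf is complete. After the iterate, the other counters are updated from the bottom up: $e(I)$ is the largest $e$ for which the children $I1,\dots,Ie$ are all complete.

There are $G^{K-1}$ leaves. So the root is incomplete before each of the first $G^K$ iterates.

*Step 3: An ideal run.* We define a second run with the same seed. At an iterate, replace each undisclosed shift temporarily by the negative of the corresponding variable $u_j^k$, modulo the period. This makes its block have size zero. Determine the path for this modified family, and disclose and insert the next true shift of its leaf, if there is one. Then answer with the germ of the resulting map.

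The ideal run depends only on the seed and the disclosed shifts. Conditionally on its past, the undisclosed shifts are therefore independent and uniform. By (4.6), with probability at least

$$1-G^{2K+1}100^{-s},$$

the following holds at each of its first $G^K$ iterates:

$$\text{every true shift not disclosed before the iterate gives a block of size at most }\tfrac12. \tag{5.1}$$

*Step 4: The two runs coincide.* Assume the events of Steps 1 and 3. Suppose that the runs agree up to an iterate $\xi$. We compare the true and the modified family of shifts near $\xi$. In both families, all previously undisclosed blocks have size less than 1 there.

At an incomplete node $I$ of the path, apply Prop. 7 with $j=e(I)+1$, using the counter before the iterate. By Prop. 7(ii) and downward induction, both families have the same path at $\xi$ and the same switches near $\xi$. They also have the same points $X_0,\dots,X_{j-1}$, at which $\beta$ vanishes by Step 1. The path can vary near $\xi$ only where all affected layers are locally the identity.

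Next we compare the layers upward. At a complete node, both families use the same shifts. At an incomplete leaf, the shift with index $j$ has just been inserted, and the later ones are irrelevant by Prop. 7(i).

Let $I$ be any other incomplete node of the path. If $a(X_{j-1})<t_j-25$ at $\xi$, then Prop. 7(iii) applies near $\xi$.

Otherwise, the next switch equals $(G+1,j)$ near $\xi$. The child $Ij$ is incomplete by the definition of $e(I)$. For this child $\varrho=t_{G+1}$, so Prop. 7(i) shows that its output satisfies $A\le G^2+8$ in its own units. In the units of $I$, Prop. 4 therefore gives

$$\langle w\rangle\le4m\cdot\frac{1000}\lambda\,(G^2+8)\le1 .$$

So Prop. 7(iii) applies again.

In each case, the layer produces the same outputs for both families. Hence the germs at $\xi$ agree, and by induction the two runs coincide.

Finally, the root is incomplete and $\omega_1=G+1$. So (5.1) and Prop. 7(i) yield $A(w^1)\le G^2+8$ at all iterates considered. This has probability at least $3/4$ over the seed and the shifts. By averaging, some fixed family of shifts has the same property. ∎

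### 5.3 Proof of Proposition 1

Let $y^*$ have all coordinates of its component $w^1$ equal to $\lambda/2$, and all other coordinates zero. If $A(w^1)\le G^2+8$, then $\|F-y^*\|\ge\lambda/4$. Put

$$f(x)=P^{-1}\big(F(Px)-y^*\big),$$

where the polynomial factor $P$ is so large that $\|f(x)-x\|\le1$. Passing to the Euclidean norm costs at most a factor $G$ in the ranks. So there is an absolute constant $C$ such that the dimension and the ranks of $f$ and $f^{-1}$ are at most $G^C$, while $\lambda/(4P)\ge G^{-C}$.

Given $n\ge L\ge L_0$, take $G=\lfloor L^{1/C}\rfloor$ and extend $f$ by the identity in the remaining coordinates. Then $f\in\mathcal F(n,L)$ is semismooth by Prop. 8.

A local method for $f$ induces a local method for $F$. By Prop. 9, for suitable $g$ and shifts, its first $G^K$ residuals are at least $1/L$ with probability at least $3/4$. Since $G^K\ge L^{c\log L/\log\log L}$, the proof is complete. ∎

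## 6 Consequences and Limits

**Corollary 1** *No local method reaches $\|f(x)\|\le\varepsilon$ on all semismooth $f\in\mathcal F(n,L)$ with an expected number of evaluations polynomial in $n$, $L$ and $1/\varepsilon$. Nor does any local method halve the residual, from every initial point, with an expected number polynomial in $n$ and $L$.*

*Proof* Take $n=L$ and $\varepsilon=1/(2L)$, and apply Markov's inequality and Prop. 1. For the second statement, note that $\|f(0)\|\le1$, so $\lceil\log_2L\rceil+1$ halvings would reach this accuracy. ∎

*Remark 1 (local convergence)* The functions of Prop. 1 satisfy the standard hypotheses of the local theory. They are semismooth, and by (1.1) all matrices in $\partial_Bf(x)$ and their inverses have norm at most $L$. So $\partial_Bf$ is a regular Newton map, and Newton's method converges superlinearly near the zero by [12, Thm. 4]. The cost in Prop. 1 is that of getting close to the zero.

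*Remark 2 (Clarke's condition)* Strong regularity is weaker than nonsingularity of Clarke's Jacobian; cf. [12, Thm. 8]. The uniform versions of these conditions differ in complexity.

Suppose that $f\in\mathcal F(n,L)$ and that all its generalized Jacobians lie in one convex set of matrices whose inverses have norm at most $L$. Let $\|f(x)\|\ge1/L$. On the ball of radius $1/(10L^4)$ around $x$, the direction $f/\|f\|$ changes by at most $1/(5L^2)$. Hence every convex combination of gradients of $\|f\|$ on this ball has norm at least $4/(5L)$.

The randomized method of [7] finds, with polynomially many evaluations, a point where such a combination has norm at most $1/(2L)$. It therefore reaches a residual below $1/L$ with a number of evaluations polynomial in $L$ alone. By Prop. 1, uniform strong regularity gives no such bound.

*Remark 3 (what is not proved)* The zero lies within $L\|f(x)\|$ of $x$. A net of mesh $\|f(x)\|/(2L)$ in this ball contains a point with half the residual, and has at most $(1+4L^2)^n$ points. Prop. 1 does not decide where the randomized complexity lies between our quasi-polynomial lower bound and this exponential upper bound. It also gives no superpolynomial bound in $n$ for fixed $L$.
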